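# Over-the-Air Summation in Almost Optimal Time on Arbitrarily Changing Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Over-the-air computation gives a receiver the sum of many signals for the price of one. We ask whether this gain survives in a multi-hop network whose topology changes arbitrarily and whose subcarriers are too few to carry a model. Each of $n$ clients broadcasts $k$ field symbols per round and hears a single superposition of its neighbors' signals. The graphs are connected but otherwise arbitrary, and neither the links nor their gains are known in advance. For $k=\Omega(n^2)$, we give an algorithm, *MIC-OA*, by which all clients learn the exact sum of their $d$-dimensional vectors in
$$(d/k+n)\cdot 2^{O(\sqrt{\log n})}$$
rounds, including pilots and control traffic. Even a known static path needs $\Omega(d/k+n)$ rounds, while earlier methods need order $nd/k$ in the worst case. The algorithm aligns superposed signals after they have been received, following a schedule derived from Behrend's sphere construction. As a consequence, decentralized non-convex learning with limited subcarriers attains the leading rate $O(1/\sqrt{nT})$ with no error floor and no assumption on data heterogeneity or on a spectral gap.

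**KEYWORDS:** decentralized learning, over-the-air computation, dynamic networks, network coding

## 1 INTRODUCTION

Decentralized learning repeatedly adds up long vectors held by different clients. Over-the-air computation [2] is attractive for this task because the cost of one reception does not grow with the number of senders. In a fixed, known network with a separate channel for each receiver, the gain extends to many hops. Partial sums are pipelined along a spanning tree, and each parent hears all its children at once. Vectors of length $d$ are then summed over $k$ subcarriers in $O(d/k+n)$ rounds.

Qiao et al. [1] studied the harder setting in which $k<d$ and the topology changes in every round. Their receivers select model components with masks, and their iterates converge to a region whose size depends on the selection and communication errors. Masks can also be slow: under independent random masks, a component needs order $nd/k$ rounds to cross a path. Sending every vector to every client removes the error, but takes order $nd/k$ rounds too. This leaves a basic question. *Does the $n$-fold gain of over-the-air computation survive mobility?*

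There are three obstacles. (1) **Hubs.** The center of a star hears only $k$ symbols per round. Separating its neighbors' vectors would take $(n-1)d/k$ rounds, so superpositions must be used without being separated. (2) **Misalignment.** A superposition is directly useful when all senders supply the same component with the same weight. Random network coding moves data quickly through a changing network, but it destroys this alignment, as do unknown gains. (3) **Dynamic conditions.** Bottlenecks are discovered only afterwards, when they may have moved.

We show that the gain survives up to a subpolynomial factor. The starting point is that alignment can be done in retrospect. Suppose a hub hears $y=h_1z_1+h_2z_2$, where $z_j$ is component $j$ of client $j$. Once the gains are known, the hub adds $y/h_1$ to its first component and $y/h_2$ to its second, and each client subtracts its own share of these amounts. The total is unchanged, and component $j$ of client $j$ is now zero. One reception has cleared two entries, at the price of disturbing two others.

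We give a schedule under which each reception clears many entries and no cleared entry is disturbed again. We then prove a dichotomy that carries this idea to arbitrary networks. Either many clients can hand their data to other clients, or most clients lie in small regions whose exits are overheard by few receptions.

The contributions are as follows:

- We compute exact sums in $(d/k+n)\,n^{o(1)}$ rounds on every sequence of connected graphs, with one broadcast and one superposed reception per client and round (Theorem 1). This is optimal in the worst case up to the factor $n^{o(1)}$. No channel knowledge is needed at transmission time.
- We obtain a learning rate in which the subcarrier limit and the network size enter additively, and only in the lower-order term (Theorem 2).
- On the channel of [1], we show that noise costs only logarithmic factors, and that coalitions which do not disconnect the network learn only the sum (Proposition 2 and Theorem 3).

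Theorem 1 is the main result. The others follow from it by standard arguments.

## 2 RELATED WORK

Decentralized learning over the air has been studied with scheduled neighborhoods [3, 4] and with non-coherent energy superposition [5, 6]. These methods emulate gossip steps, so their speed depends on the spectral gap. Analyses that include component selection contain error floors [1, 7]. In digital networks, compressed gossip converges exactly [8, 9], at rates that deteriorate with both compression and poor connectivity. Huang and Yuan [10] determined the optimal non-convex rate for uncompressed gossip on time-varying networks.

Our adversarial topology follows Kuhn, Lynch and Oshman [11], and our channel is a linear finite-field model in the sense of [12]. Haeupler [13] and Haeupler and Karger [14] showed that random linear network coding disseminates $W$ long packets through a dynamic network in $O(n+W)$ rounds. This gives summation in $O(n\lceil d/k\rceil)$ rounds, the best published worst-case bound we know for our setting. At $d/k=n$ it is quadratic, whereas Theorem 1 gives $n^{1+o(1)}$. In static networks, summation codes can be obtained by transposing broadcast codes [15]; see [16] for recent work on static all-reduce. In a dynamic network, transposition would require knowledge of the future.

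We borrow four ideas. Lemma 1 extends Haeupler's projection analysis [13] to cut ranks. Maddah-Ali and Tse [17] showed that outdated channel knowledge can align interference. Lemma 3 separates clients by the bits of their names, as in the isolating-cut method of Li and Panigrahi [18]. Lemma 5 uses Behrend's spheres [19] in the manner of Alon, Moitra and Sudakov [20]. The resulting schedule is an ordered family of induced matchings, as in [21], and induced matchings have been used to shorten coded caching schemes [22].

## 3 PRELIMINARIES

### 3.1 Decentralized Learning Model

The clients $\mathcal V=\{0,\dots,n-1\}$, with $n\ge2$, wish to minimize
$$f(\theta)=\frac1n\sum_{i\in\mathcal V}f_i(\theta),\qquad \theta\in\mathbb R^d. \tag{1}$$
Each client can draw one stochastic gradient of its own $f_i$ per round. The links of round $t$ form a connected undirected graph $G^t$. Graphs of different rounds may be unrelated.

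### 3.2 Over-the-Air Aggregation

Let $q$ be a prime and $\mathbb F=\mathbb F_q$. In round $t$, each client $j$ broadcasts $x_j^t\in\mathbb F^k$, and client $i$ receives only
$$y_i^t=\sum_j h_{ij}^t\,x_j^t. \tag{2}$$
The gain $h_{ij}^t\in\mathbb F$ is nonzero exactly when $\{i,j\}$ is an edge of $G^t$. We do not assume $h_{ij}^t=h_{ji}^t$. The sequence of gains is arbitrary, fixed in advance, and unknown to the clients. The clients know the parameters and their own names, and they share a public random seed. Section 4.4 realizes (2) on the noisy channel of [1].

In the *summation problem*, each client starts with a vector in $\mathbb F^d$, and every client must output the sum. Table 1 fixes the parameters of our algorithm. Note that $J$ and $\Lambda$ are $2^{O(\sqrt{\log n})}$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $b=\lceil\log_2n\rceil$ | number of bits in a name |
| $\nu=\lceil\sqrt b\,\rceil$ | dimension of the scheduling grid |
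| $J=\nu4^\nu$ | number of levels in a stage |
| $\Lambda=32J^2b^3$ | rate of a probe session |
| $w=\lfloor k/(4b\Lambda)\rfloor$ | number of symbols in a packet |
| $\operatorname{rk}_t(U)$ | rank of the cut matrix $(h^t_{ij})_{i\notin U,\,j\in U}$ |

## 4 DECENTRALIZED LEARNING THROUGH EXACT OVER-THE-AIR SUMMATION

### 4.1 MIC-OA Algorithm

The name stands for merge, isolate and clear over the air. Assume $k\ge\max\{2n^2,4b\Lambda\}$. A *packet* is a row vector in $\mathbb F^w$, and a *lane* is a group of $w$ subcarriers. We use $b\Lambda+1$ lanes and $n$ pilot subcarriers.

The inputs are padded with zeros and cut into *batches* of $nw$ symbols, which are summed one after another. In one batch, each client holds an $n\times w$ matrix. Let $S$ be the sum of these matrices.

**Definition 1 (Session).** A session of rate $\lambda$ occupies $\lambda$ lanes. Some clients inject packets $z_1,\dots,z_W$. Each client keeps a list, which initially contains the packets it injected. In every round and on every lane, it broadcasts a linear combination of its list, with fresh uniform coefficients taken from the seed. It then appends the $\lambda$ packets it received.

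Every packet of a session has the form $\sum_pg_pz_p$, where the *coefficient vector* $g\in\mathbb F^W$ depends only on the seed and the gains. For $\mu\in\mathbb F^W$, call $\langle g,\mu\rangle$ the *$\mu$-value* of the packet. Let $U_t(\mu)$ be the set of clients whose list contains a packet of nonzero $\mu$-value after $t$ rounds of the session. These sets grow with $t$.

Client $j$ always sends the $j$th unit vector on the pilot subcarriers, so each client learns its incoming gains after each round. From time to time the clients pause for a *report*, which delivers these gains to everyone (Section 4.2). After a report, all coefficient vectors are public. Every choice below is made from public information by a fixed rule, so the clients agree on it.

**Definition 2 (Ledger).** A ledger is a collection of packets $z_p$, each stored at one client and paired with a public column $a_p\in\mathbb F^n$, such that
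$$\sum_pa_pz_p=S. \tag{3}$$
Each packet is marked *active* or *deferred*. A *holder* is a client that stores an active packet. Its *share* $S_j$ is the sum of $a_pz_p$ over its active packets.

Initially the ledger consists of the $n^2$ input rows with unit columns. The algorithm shrinks it until it is small enough to send to everyone. The basic unit is a *stage*, which reduces the number of holders while creating few deferred packets.

Consider a stage that starts with $m\ge2$ holders, and put $B=\lceil n/m\rceil$. Split the $n$ rows into $m$ nonempty blocks of at most $B$ rows, indexed by the holders. Write $S_j[e]$ for block $e$ of $S_j$. Give the holders distinct points
$$\phi_j\in\{0,\dots,c-1\}^\nu,\qquad c=\lceil m^{1/\nu}\rceil\le2^\nu .$$
The pair $(j,e)$ has *level* $\|\phi_j-\phi_e\|^2$ and *slot* $\phi_j+\phi_e$. Levels are integers in $[0,J)$, and there are at most $(2c)^\nu\le4^\nu m\le Jm$ slots. Let $M_{r,s}$ be the set of pairs with level $r$ and slot $s$. No holder and no block occurs twice in $M_{r,s}$.

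The stage runs through the levels $r=J-1,\dots,0$ as follows.

- **Transmit.** The level has one *window* of $10JbB$ rounds for each slot $s$. On one lane, each window carries a fresh *clearing session* of rate one. In it, for every $(j,e)\in M_{r,s}$, holder $j$ injects the rows of $Z_j:=S_j[e]$.

  On the other lanes, $b$ *probe sessions* of rate $\Lambda$ run throughout the level. In probe $\ell$, the holders whose names have $\ell$th bit 1 inject all their active packets. The remaining holders are the *collectors* of that probe. A report follows the level.

- **Merge.** A probe *absorbs* a holder that injects into it if the coefficient vectors of all that holder's injected packets lie in the span of those received by the collectors, taken together. If at least $m/(4J)$ holders are absorbed by some probe, apply Lemma 2 to the probe that absorbs the most, and end the stage.

- **Isolate.** Otherwise, Lemma 3 gives, for each round $t$ of the level, a set $X^t$ of clients called *taps*, and a *territory* $C_j^t$ for each unabsorbed holder $j$. Call $j$ *good* at this level if it is unabsorbed and $|\bigcup_tC_j^t|\le8JbB$.

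- **Clear.** Fix a window $s$. For each of its rounds $t$ and each $i\in X^t$, take the packet that $i$ received in the clearing session. Stack these packets into a matrix
$$Y=\sum_{(j',e')\in M_{r,s}}A_{j'}Z_{j'}, \tag{4}$$
where the matrices $A_{j'}$ are public. For each $(j,e)\in M_{r,s}$ with $j$ good, Lemma 4 gives $Q_j$ with $Q_jA_j=I$. Add $Q_jY$ to block $e$ of the deferred part of (3), and set
$$S_{j'}[e]\leftarrow S_{j'}[e]-Q_jA_{j'}Z_{j'}\qquad\text{for all }(j',e')\in M_{r,s}. \tag{5}$$

By (4), the Clear step preserves (3). It requires no communication. Each row of $Y$ enters the ledger *once*, as a deferred packet at the tap that received it. Its column contains the corresponding column of $Q_j$ in block $e$, for each pair $(j,e)$ treated above, and is zero elsewhere. The update (5) changes only the columns of active packets, because the rows of $Z_{j'}$ are linear combinations of the active packets of $j'$.

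**Algorithm 1: MIC-OA (one batch)**

1. Form the initial ledger.
2. Repeat for $b$ *epochs*:
   1. Mark all packets active.
   2. While there are at least two holders, run a stage. If it ends without a merge, the holders that were good at every level delete their active packets.
   3. If one holder remains, it replaces its active packets by the $n$ rows of its share, with unit columns.
3. Inject all ledger packets into a session of rate one and length $4\Lambda n+n+1$, and run a report.
4. Every client decodes the ledger packets and evaluates (3).

### 4.2 Round Complexity of MIC-OA

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For all $n\ge2$, $d\ge1$ and $k\ge c_0n^2$, there is a number*
$$R=O\!\left(J^6b^8\,\frac dk+J^4b^4\,n\right)=\left(\frac dk+n\right)2^{O(\sqrt{\log n})},$$
*independent of $q$, such that on every sequence of connected graphs with nonzero link gains, MIC-OA solves the summation problem within $R$ rounds with probability at least $1-2(nR)^3/q$.*

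Thus symbols of $O(\log(nd/\delta))$ bits suffice for failure probability $\delta$.

**Proof (Theorem 1).** Choose $c_0$ so that $c_0n^2\ge\max\{2n^2,4b\Lambda\}$ for all $n$. We may assume $q>2(nR)^3$, since otherwise there is nothing to prove.

We use one observation repeatedly. Fix $\mu$ and condition on the first $t-1$ rounds of a session. In round $t$, the packets broadcast by clients in $U_{t-1}(\mu)$ have independent uniform $\mu$-values. All other broadcast packets have $\mu$-value zero.

**Lemma 1 (Cut ranks).** *Consider a session of rate $\lambda$ and length $\tau$ with $W$ injected packets. With probability at least $1-(n\tau)^2/q$, every $\mu\in\mathbb F^W$ satisfies*
$$\sum_{t=1}^{\tau}\operatorname{rk}_t\big(U_{t-1}(\mu)\big)\le n+\frac{2W}{\lambda}. \tag{6}$$

*Proof.* The case $\mu=0$ is trivial, so fix $\mu\ne0$. In round $t$, choose a row basis of the cut matrix of $U_{t-1}(\mu)$, and regard each client in this basis as a trial. The trial succeeds if the client joins $U_t(\mu)$. Since the rows are independent, the $\mu$-values received by these clients on all lanes are independent and uniform. Given the past, the trials therefore fail independently, each with probability $q^{-\lambda}$.

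The left side of (6) is the number of trials, which is at most $n\tau$. At most $n-1$ trials succeed. Put $M=2\lceil W/\lambda\rceil$. If (6) is false, at least $M$ trials fail, and this has probability at most $\binom{n\tau}{M}q^{-\lambda M}$. There are at most $q^W\le q^{\lambda M/2}$ vectors $\mu$. The union bound gives $\big((n\tau)^2/q^\lambda\big)^{M/2}$, which is at most $(n\tau)^2/q$ whenever the latter is below one. □

**Dissemination and reports.** By connectivity, $\operatorname{rk}_t(U)\ge1$ whenever $\emptyset\ne U\ne\mathcal V$. If $\lambda=1$ and $\tau>n+2W$, then (6) forces $U_\tau(\mu)=\mathcal V$ for every $\mu\ne0$. The coefficient vectors of each client then span $\mathbb F^W$, so a client that knows them can decode all injected packets.

To report on $N$ rounds, each client cuts its $N$ received pilot vectors into groups of $n$. It attaches distinct unit vectors of length $n$ to the vectors of a group as headers. It disseminates each group in $3n+1$ rounds, in a session of rate one on a band of $2n$ subcarriers reserved for its data. The headers reveal the coefficient vectors, so no knowledge of the current gains is needed. The $n$ bands run in parallel, and the report takes $O(N+n)$ rounds.

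The next two lemmas are the two sides of the dichotomy.

**Lemma 2 (Merging).** *After a probe, the active packets can be replaced by equally many packets, all stored at holders that this probe does not absorb, while preserving (3).*

*Proof.* Take a maximal independent set among the coefficient vectors of the packets received by the collectors. Complete it to a basis using unit vectors, which correspond to injected packets. No packet of an absorbed holder is used in the completion, since its unit vector is already in the span. Replace the injected packets by the packets of this basis. Expressing the old packets in terms of the new ones gives the new public columns. □

Let $W$ denote the number of packets at the start of the current epoch. The number of active packets never exceeds $W$ during the stages of that epoch.

**Lemma 3 (Isolation).** *Suppose the probes of a level satisfy (6). From public information one can find sets $X^t$, and sets $C_j^t$ for the unabsorbed holders $j$, such that:*

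*(a) $C_j^t$ contains $j$ and no other unabsorbed holder, and $\sum_j|\bigcup_tC_j^t|\le2bn$;*

*(b) in $G^t$, every client of $C_j^t$ with a neighbor outside $C_j^t$ has a neighbor in $X^t$;*

*(c) $\sum_t|X^t|\le2b(n+2W/\Lambda)$.*

*Proof.* For probe $\ell$, let $\mathcal N_\ell$ be the space of vectors orthogonal to all coefficient vectors received by its collectors. Let $j$ be an unabsorbed holder that injects into this probe. The vectors of $\mathcal N_\ell$ that vanish on all coordinates belonging to $j$ form a proper subspace, which contains at most a $1/q$ fraction of $\mathcal N_\ell$. Since $q>n$, some $\mu_\ell\in\mathcal N_\ell$ avoids all these subspaces. Each set $U_t(\mu_\ell)$ of this probe therefore contains all its unabsorbed injecting holders and none of its collectors.

Give each client a $b$-bit label in round $t$, whose $\ell$th bit records membership in $U_{t-1}(\mu_\ell)$. The label of an unabsorbed holder is always its own name. Let $C_j^t$ be the set of clients whose label is the name of $j$. Label bits change only from 0 to 1, so each client takes at most $b+1\le2b$ labels. This proves (a).

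For each $\ell$, choose a row basis and a column basis of the cut matrix of $U_{t-1}(\mu_\ell)$. Let $X^t$ consist of all clients that index these bases. Then (c) follows from (6).

For (b), let $\{u,v\}$ be an edge whose endpoints have different labels, say $u\in U_{t-1}(\mu_\ell)$ and $v\notin U_{t-1}(\mu_\ell)$. Column $u$ of the cut matrix is nonzero, so it has a nonzero entry in some basis row. Row $v$ is nonzero, so it has a nonzero entry in some basis column. Since $G^t$ is undirected, both $u$ and $v$ have a neighbor in $X^t$. □

The probes and the clearing sessions use the same rounds. The bottlenecks found by the probes therefore also govern the short clearing sessions.

**Lemma 4 (The taps overhear each good holder).** *Condition on the earlier levels and on the probes of a level without a merge. Let $j$ be a good holder that injects in a given window, of length $\tau=10JbB$. Then $A_j$ has full column rank with probability at least $1-\tau^2/q$.*

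*Proof.* The conditioning fixes the territories and taps. The coefficients of the clearing session remain independent and uniform. More than $3m/4$ holders, hence at least two, are unabsorbed. By (a), $C_j^t\ne\mathcal V$.

Fix a nonzero vector $\mu$ indexed by the rows of $Z_j$, and extend it by zero to the other injected packets. In round $t$ of the window, the set $U_{t-1}(\mu)\cap C_j^t$ contains $j$ and is not all of $\mathcal V$. Choose an edge $\{u,v\}$ with $u$ in this set and $v$ outside it. Define one trial.

- If $v\in C_j^t$, then $v\notin U_{t-1}(\mu)$. The trial succeeds if $v$ receives a nonzero $\mu$-value.
- If $v\notin C_j^t$, then by (b) we can choose a tap adjacent to $u$. The trial succeeds if that tap receives a nonzero $\mu$-value.

In both cases the tested client hears $u$, so the trial fails with conditional probability $1/q$.

A success of the second kind gives $A_j\mu\ne0$. A success of the first kind adds a new member of $\bigcup_tC_j^t$ to $U_t(\mu)$, and so occurs at most $8JbB$ times. Hence $A_j\mu=0$ requires at least $\tau-8JbB\ge2B$ failures, which has probability at most $(\tau/q)^{2B}$. A union bound over at most $q^B$ vectors gives $(\tau^2/q)^B\le\tau^2/q$. □

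Lemma 4 concerns each $A_j$ separately. The matrix $Y$ may have far too few rows to determine the individual $Z_j$. The schedule makes this harmless.

**Lemma 5 (Clearing).** *If a stage ends without a merge, then all active columns of a holder that was good at every level are zero.*

*Proof.* Let $(j,e)$ and $(j',e')$ be distinct pairs in $M_{r,s}$. Put $u=\phi_j-\phi_e$ and $u'=\phi_{j'}-\phi_{e'}$. The pairs have the same slot, so $u\ne u'$, $\phi_{j'}=(s+u')/2$ and $\phi_e=(s-u)/2$. Therefore
$$\|\phi_{j'}-\phi_e\|^2=\Big\|\frac{u+u'}2\Big\|^2=r-\Big\|\frac{u-u'}2\Big\|^2<r .$$
Thus every update (5) with $j'\ne j$ changes a pair of strictly lower level.

A pair $(j,e)$ of level $r$ is consequently changed at level $r$ only by its own update. If $j$ is good, this update multiplies block $e$ of its columns by $I-Q_jA_j=0$. Levels are processed in decreasing order, so the pair is never changed again. Every pair belongs to some level, which proves the lemma. □

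We now assume that all applications of Lemmas 1 and 4 succeed. By Lemma 5, the deletions in Algorithm 1 preserve (3).

**Number of stages.** A merge removes at least $m/(4Jb)$ holders. In a stage without a merge, fewer than $m/(4J)$ holders are absorbed at each level. By (a), at most $2bn/(8JbB)\le m/(4J)$ others fail to be good at that level. Over the $J$ levels, at least $m/2$ holders are always good, and these are removed.

Every stage therefore multiplies $m$ by at most $1-1/(4Jb)$. Since $ne^{-b}<1$, an epoch has at most $4Jb^2$ stages and at most $4J^2b^2$ levels.

**Size of the ledger.** By (c), an epoch that starts with $W$ packets ends with at most
$$4J^2b^2\cdot2b\Big(n+\frac{2W}\Lambda\Big)+n=\frac W2+\frac{\Lambda n}4+n\le\frac W2+\frac{\Lambda n}2$$
packets. After $b$ epochs, at most $n^2/2^b+\Lambda n\le2\Lambda n$ packets remain. The final session is long enough to disseminate them, so every client obtains $S$.

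**Number of rounds.** Since $mB\le2n$, a level lasts at most $Jm\cdot10JbB\le20J^2bn$ rounds, and its report takes $O(J^2bn)$ more. A batch has at most $4J^2b^3$ levels, so it takes $O(J^4b^4n)$ rounds, including the final session. There are $\lceil d/(nw)\rceil$ batches, and $w\ge k/(8b\Lambda)$. This gives the stated value of $R$.

**Failure probability.** Each of Lemmas 1 and 4 is applied at most $nR$ times, with fresh coefficients and with $\tau\le R$. The probability that some application fails is at most $2(nR)^3/q$. This proves Theorem 1. □

Neither term in $d/k+n$ can be dropped.

**Proposition 1.** *On a known static path, any summation algorithm with success probability above $1/2$ needs at least $\max\{d/k,\,n-1\}$ rounds.*

*Proof.* Take uniform inputs and condition on the input and randomness of an end client. The sum is then uniform on $\mathbb F^d$. After $R<d/k$ rounds, the client's view takes at most $q^{d-1}$ values. After $R<n-1$ rounds, its view does not depend on the input at the other end, and so is independent of the sum. In either case it succeeds with probability at most $1/q$. □

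**Remark 1.** Only the pilots and reports need more than $4b\Lambda$ subcarriers. If a control channel announces past gains with delay $O(n)$, Theorem 1 holds for all $k\ge4b\Lambda=n^{o(1)}$.

### 4.3 Convergence Analysis

**Assumption 1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$ at the common starting point $\theta^0$.

**Assumption 2 (Bounded variance).** Stochastic gradients are drawn independently, are unbiased, and have variance at most $\sigma^2$, where $\sigma>0$.

**Theorem 2.** *Let $k$ and $R$ be as in Theorem 1, let $T\ge2R$, and put $K=\lfloor T/(2R)\rfloor$. Let $q$ exceed a suitable polynomial in $n,d,T,L\Delta/\sigma^2$ and $1/\delta$. Under Assumptions 1 and 2, there are a $T$-round algorithm and an event $\mathcal E$ of probability at least $1-\delta$ on which all clients have the same iterates, and*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1K\sum_{s=0}^{K-1}\|\nabla f(\theta^s)\|^2\Big]\le8\sigma\sqrt{\frac{L\Delta}{nT}}+\frac{8L\Delta R}{T}. \tag{7}$$

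**Proof (Theorem 2).** Run $K$ iterations of $2R$ rounds. In each, every client averages $R$ stochastic gradients at $\theta^s$. It rounds each coordinate, independently and without bias, to an adjacent multiple of $\gamma=2\sigma/\sqrt{Rd}$. The clients add the resulting integers modulo $q$ with MIC-OA and read the result in $(-q/2,q/2)$. This gives an average $\bar g^s$, and they set $\theta^{s+1}=\theta^s-\eta\bar g^s$.

First consider the ideal process with exact integer sums. Rounding adds variance at most $d\gamma^2/4=\sigma^2/R$ at each client. Hence $\bar g^s$ is unbiased, with variance at most $v=2\sigma^2/(nR)$. For $\eta\le1/L$, the usual descent inequality [23] gives
$$\mathbb Ef(\theta^{s+1})\le\mathbb Ef(\theta^s)-\frac\eta2\,\mathbb E\|\nabla f(\theta^s)\|^2+\frac{L\eta^2v}2 .$$
Sum over $s$ and take $\eta=\min\{1/L,\sqrt{2\Delta/(LvK)}\}$. The average expected squared gradient is at most $2L\Delta/K+2\sqrt{2L\Delta v/K}$. Since $K\ge T/(4R)$, this is at most the right side of (7), which we call $\varepsilon$.

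Let $\mathcal E$ be the event that the real and ideal processes agree. They do so unless a summation fails or an integer sum leaves $(-q/2,q/2)$. The first has probability at most $2K(nR)^3/q$. By Markov's inequality, the second has probability at most $4n^2K(\varepsilon+v)/(\gamma q)^2$. Both are below $\delta/2$ for $q$ as stated. □

For comparison, Huang and Yuan [10] prove the lower bound $\Omega\big(\sigma\sqrt{L\Delta/(nT)}+nL\Delta/T\big)$ for zero-respecting gossip algorithms on stars with a moving center, even when whole vectors are sent in every round. Up to a factor $n^{o(1)}$ in the second term, Theorem 2 attains this rate on every connected sequence with $k=O(n^2+d/n)$ subcarriers.

### 4.4 Transmit Power and Channel Noise

In the channel of [1], each receiver has its own multiple-access channel. On a real subcarrier, client $i$ hears $\sum_jg_{ij}s_{ij}$, summed over its neighbors, plus independent Gaussian noise of variance $\sigma_0^2$. Client $j$ knows its outgoing gains $g_{ij}$ and chooses the signals $s_{ij}$. Suppose $|g_{ij}|\ge g_0$ on every link, impose the power limit $s_{ij}^2\le P$, and put $\mathrm{SNR}=Pg_0^2/\sigma_0^2$.

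**Proposition 2.** *Let $\beta=\lceil\log_2q\rceil$ and $\rho=\lceil8\ln(2nk\beta T/\delta)/\mathrm{SNR}\rceil$. With $k\beta\rho$ real subcarriers, this channel emulates $T$ rounds of (2) with unit gains, except with probability $\delta$.*

**Proof (Proposition 2).** Each client sends each binary digit $\xi$ of each symbol on $\rho$ subcarriers, using $s_{ij}=\xi\sqrt P\,g_0/g_{ij}$. The receiver averages these subcarriers, divides by $\sqrt P\,g_0$, and rounds to the nearest integer. The result is the number of neighbors whose digit is 1, except with probability $2e^{-\rho\,\mathrm{SNR}/8}$. These counts determine the sum modulo $q$. A union bound over the $nk\beta T$ counts completes the proof. □

At any fixed SNR, noise therefore costs only logarithmic factors in the number of subcarriers.

### 4.5 Privacy Guarantee

Exact modular summation is compatible with zero-sum pads, as used in private consensus [24]. Consider the finite-field version of the channel in Section 4.4, where gains are one and a client can send different symbols to different neighbors.

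Precede MIC-OA by $\lceil d/k\rceil$ padding rounds, one for each segment of $k$ input symbols. In such a round, every client sends each neighbor an independent uniform pad, drawn from private randomness. It then adds the superposition it received to its segment and subtracts the pads it sent. The total is unchanged.

**Theorem 3.** *Let $\mathcal C$ be a coalition of honest but curious clients such that $G^t-\mathcal C$ is connected in every padding round. The joint distribution of the coalition's view and of all signals sent after padding depends on the other clients' inputs only through their sum.*

**Proof (Theorem 3).** Reveal to $\mathcal C$ every pad on a link that touches it. In each padding round, choose a spanning tree of $G^t-\mathcal C$, and condition on all pads except one per tree edge. The remaining pads map bijectively onto the assignments of offsets to the honest clients that sum to zero. The padded honest segments are therefore uniform subject to their total. That total is determined by the sum of the honest inputs and the revealed pads. All later signals are functions of the padded inputs, the seed and the gains. □

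## 5 LIMITATIONS

The result is asymptotic, and we report no experiments. The factor $2^{O(\sqrt{\log n})}$ has not been optimized and exceeds $n$ at practical network sizes. The bound is almost optimal in the worst case, but gossip can be faster when the spectral gap is large.

Theorem 1 assumes bidirectional links, gains that are constant across the subcarriers of a round, and a topology independent of the seed. Without a control channel it needs $k=\Omega(n^2)$. Our treatment of noise uses channel knowledge at the transmitters, although Theorem 1 does not. Theorem 3 hides everything except the sum, and does not make the sum itself differentially private.

## 6 CONCLUSION

The gain of over-the-air computation survives arbitrary mobility up to a subpolynomial factor. With one superposed reception per client and round, and no advance knowledge of links or gains, exact summation takes $(d/k+n)\,n^{o(1)}$ rounds. It remains open whether the overhead can be made polylogarithmic, and whether the same bound holds with very few subcarriers and no control channel.
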